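# THE WORST-CASE RATE FOR EMPIRICAL SOLUTIONS OF TWO-STAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed two-stage program with complete recourse, random right-hand side in $\mathbb R^s$, and strongly convex expected recourse function. The stability theory of Dentcheva and Römisch implies that solutions computed from $n$ independent samples are optimal up to $O_P(1/n)$. We determine how far this holds uniformly over all programs whose dual feasible set and right-hand side lie in the unit ball, with no bound on the first-stage data. For the uniform distribution on the ball, the order $1/n$ is uniform, up to logarithms, if and only if $s\le5$. For $s\ge6$ the worst-case expected excess cost lies between constant multiples of $n^{-2/(s-3)}$ and $(\log n/n)^{2/(s-3)}$. For $s\ge7$ the same bounds describe the worst case over all distributions on the ball. The lower bound applies to every empirical solution. It is attained by linear programs, depending on $n$, that have a planar feasible set and satisfy all assumptions of the differentiability theory.

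**Key words.** two-stage stochastic programs, solution sets, empirical approximation, lower bounds, metric entropy

**AMS subject classifications.** 90C15, 90C31, 52A27

## 1. Introduction.

The distribution in a two-stage model is commonly replaced by the empirical measure of a sample. Sensitivity analysis describes the effect of this replacement on a given model as the sample grows. It does not say whether a sample size can be chosen that works for all models with comparable noise and comparable marginal recourse costs. We answer this question for the programs studied by Dentcheva and Römisch [6]:

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(y)=\int\tilde Q(\omega-y)\,\mu(d\omega),\qquad \tilde Q(t)=\inf\{\langle q,u\rangle:Wu=t,\ u\ge0\}.$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $C$ is nonempty, closed and convex, $A$ is an $(s,m)$-matrix, and $\mu$ is a probability measure on $\mathbb R^s$. We write $\varphi(Q)$ and $\psi(Q)$ for the optimal value and the solution set when $Q_\mu$ is replaced by $Q$. With $B$ the closed Euclidean unit ball of $\mathbb R^s$, we assume:

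(A1) $\{Wu:u\ge0\}=\mathbb R^s$, and $M_D=\{v:W^Tv\le q\}$ is nonempty.

(A2) $M_D\subseteq B$ and $\mu(B)=1$.

(A3) $\psi(Q_\mu)$ is nonempty and bounded.

Under (A1), $\tilde Q$ is the support function of the polytope $M_D$. For compactly supported $\mu$, (A2) only fixes the units. If the two balls have radii $R_1$ and $R_2$, all cost estimates are multiplied by $R_1R_2$.

Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$, and put $Q_n=Q_{\mu_n}$. The *excess cost* of $x\in C$ is

$$e(x)=g(x)+Q_\mu(Ax)-\varphi(Q_\mu).$$

Suppose that $Q_\mu$ is strongly convex near $A\psi(Q_\mu)$ and that (1.1) is linear-quadratic. For convex $Q$ close to $Q_\mu$, the proof of [6, Theorem 2.3] bounds $e$ on $\psi(Q)$ by a multiple of the squared local Lipschitz seminorm of $Q-Q_\mu$. For $Q=Q_n$ this seminorm is $O_P(n^{-1/2})$ (cf. [12]), so empirical solutions have excess cost $O_P(1/n)$. Under additional smoothness, [6, Theorems 3.8 and 4.9] give a second-order expansion of $\varphi$ and a semiderivative of $\psi$. All these statements are local, and their constants depend on the program.

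To see how much of this dependence can be removed, we study

$$\mathcal E_n(\mu)=\sup\ \mathbb E\max_{x\in\psi(Q_n)}e(x),$$

where the supremum runs over all $m,g,C,A,W,q$ satisfying (A1)–(A3). Up to logarithmic factors and constants depending on $s$, we obtain the following orders (Corollary 4.4).

| | $s\le5$ | $s=6$ | $s\ge7$ |
|---|---|---|---|
| $\mu$ uniform on $B$ | at most $n^{-1}$ | $n^{-2/3}$ | $n^{-2/(s-3)}$ |
| worst $\mu$ on $B$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/(s-3)}$ |

Thus the rate that follows from [6] ceases to be uniform at $s=6$, and even the Monte Carlo rate $n^{-1/2}$ is lost at $s=8$. The loss is caused by solving the empirical program exactly. It disappears when a solution is moved by the fraction $1/n$ towards a point that does not depend on $\mu$, and it does not affect optimal values (Theorem 4.3).

Standard finite-sample bounds for empirical solutions involve the size of the feasible set or a growth constant; see [15, Chapter 5] and [11]. Bounds for optimal values are given in [9], and the newsvendor case $s=1$ is surveyed in [4].

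The closest lower bounds concern general stochastic convex optimization. In [14] a unique empirical minimizer fails when the number of variables is very large compared with $n$. Burla and Livni [3] reduce this number to $O(n)$. Feldman [8] shows that bounded losses without a Lipschitz bound admit bad empirical minimizers already in two variables. In these works the dependence of the loss on the random element is unrestricted. In (1.1) the loss is jointly convex, it is 1-Lipschitz in $\omega$, and all losses are translates of one sublinear function.

Section 2 uses three known ideas: steep penalties attached to many extreme points of a planar set [8], a small noise term that writes the sample into the minimizer [3], and bumps placed on the cells that a sample misses (cf. [7]). We show that linear recourse can realize them together at the price of three coordinates. Sections 3 and 4 show that no construction pays less. The main step is a structure result for translates of support functions (Proposition 3.4). Uniform convergence of $Q_n$ on $\mathbb R^s$ would not suffice, since its worst-case exponent is smaller (Remark 4.5).

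Throughout, $K$ and $c$ denote positive constants that depend only on $s$ and may change from line to line. We write $\nu f=\int f\,d\nu$. Functions on $B$ carry the supremum norm $\|\cdot\|_\infty$, and $N(\mathcal G,\eta)$ is the least number of balls of radius $\eta$ covering a family $\mathcal G$.

## 2. A lower bound for solution sets.

In Lemma 2.1 and Theorem 2.2, $s\ge4$, $k=s-3$, and $\mu$ is uniform on $B$. We write $\omega=(\zeta,t)\in\mathbb R^k\times\mathbb R^3$ and denote the unit ball of $\mathbb R^k$ by $B_k$. A convex polygon $C\subset\mathbb R^2$ is identified with $C\times\{1\}\subset\mathbb R^3$.

**LEMMA 2.1.** *Let $C$ be a convex polygon. Let $L$ be the maximum of finitely many smooth functions, each convex on $B_k\times C$ and with $\zeta$-gradient of norm at most $\frac12$ there. For every $\eta>0$ there are $A,W,q$ satisfying* (A1) *and* (A2) *such that*

$$|\tilde Q(\omega-Ax)-L(\zeta,x)|\le\eta\qquad(\omega\in B,\ x\in C).\tag{2.1}$$

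*Moreover, $A$ is injective, $Q_\mu\in C^2(\mathbb R^s)$, and $Q_\mu$ is strongly convex on an open convex neighborhood of $A(C)$.*

*Proof.* Using tangent planes, approximate $L$ within $\eta/3$ by a finite maximum of functions $\langle v_j,\zeta\rangle+\langle w_j,x\rangle$, where $\|v_j\|\le\frac12$ and $w_j\in\mathbb R^3$. Put $Ax=(0,-Rx)$ and $d_j=(v_j,w_j/R)$. Then

$$\langle d_j,\omega-Ax\rangle=\langle v_j,\zeta\rangle+\langle w_j,x\rangle+\langle w_j,t\rangle/R.$$

Fix $R$ so large that $\|w_j\|/R\le\min\{\eta/3,1/4\}$ for all $j$.

For each $y$, the unit vectors $a$ with $|\langle a,y\rangle|<1$ form a nonempty open subset of the sphere, which therefore contains a basis. By compactness there are unit vectors $a_1,\dots,a_p$ such that, for every $y\in A(C)$, those with $|\langle a_i,y\rangle|<1$ span $\mathbb R^s$. Define

$$M_D=\operatorname{conv}\{d_j\}+\theta\sum_{i=1}^p[-a_i,a_i].$$

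For small $\theta>0$ this polytope lies in $B$ and its support function satisfies (2.1). Write it as $\{v:W^Tv\le q\}$. Since it is nonempty and bounded, (A1) holds.

By the divergence theorem,

$$\nabla Q_\mu(y)=-\frac1{\operatorname{vol}B}\int_{\partial B}\tilde Q(\omega-y)\,\omega\,dS(\omega).$$

The function $\tilde Q$ is Lipschitz and is locally linear off finitely many hyperplanes. Hyperplanes meet $\partial B$ in null sets, so dominated convergence gives $Q_\mu\in C^2$.

Let $f$ be the density of one coordinate under $\mu$. It is positive on $(-1,1)$, and

$$\nabla^2Q_\mu(y)\succeq2\theta\sum_i f(\langle a_i,y\rangle)\,a_ia_i^T.$$

The right-hand side is positive definite on the compact set $A(C)$. This gives the strong convexity. ∎

**THEOREM 2.2.** *Let $s\ge4$ and let $\mu$ be uniform on $B$. For every $n\ge1$ and $\alpha\in(0,1)$ there is a program satisfying* (A1)–(A3) *with the following properties.*

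(i) *$g=0$, $C$ is a polygon, and $\psi(Q_\mu)$ is a singleton. The function $Q_\mu$ is of class $C^2$ and is strongly convex near $A(C)$. In particular, the assumptions of* [6, Theorems 2.3, 3.8, and 4.9] *hold.*

(ii) *With probability at least $1-\alpha$, every $x\in\psi(Q_n)$ satisfies $e(x)\ge c\,n^{-2/(s-3)}$.*

*Proof. Step 1: bumps.* Divide the cube $\Gamma=[0,1/(2\sqrt k)]^k$ into $J=\lceil(2n)^{1/k}\rceil^k\ge2n$ congruent cubes. Denote their interiors by $\Gamma_j$, their lower corners by $\gamma_j$, and their side by $r$. Then $r\ge cn^{-1/k}$.

Fix a smooth function $\beta\ge0$, not identically zero, with support in $(0,1)^k$ and with gradient and Hessian of norm at most $\frac14$. For $I\subseteq\{1,\dots,J\}$ put

$$u(\zeta)=\tfrac18\|\zeta\|^2,\qquad u_I(\zeta)=u(\zeta)+\sum_{j\in I}r^2\beta\big((\zeta-\gamma_j)/r\big).$$

Each $u_I$ is convex. On $B_k$ it satisfies $\|\nabla u_I\|\le\frac12$ and $u\le u_I\le u+1$. The density of $\zeta$ is bounded below on $\Gamma$ by a constant $c$. Hence there is a number $\Delta=cn^{-2/k}$ such that

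$$\mu u_I\ge\mu u+3\Delta\qquad\text{whenever }|I|\ge J/2.\tag{2.2}$$

*Step 2: coding the sample.* Choose closed cubes $\Gamma_j'\subset\Gamma_j$ such that $\zeta\in\Gamma\setminus\bigcup_j\Gamma'_j$ has probability at most $\alpha/n$. Let $E$ be the event that none of the sample points $\zeta_1,\dots,\zeta_n$ lies in this set. Then $\mathbb P(E)\ge1-\alpha$.

Let $\xi$ be a smooth function that vanishes outside $\Gamma$ and equals $(n+1)^j$ on $\Gamma'_j$. If $n_j$ sample points lie in $\Gamma_j$, then on $E$

$$\hat\tau:=\frac1{2n}\sum_{i=1}^n\xi(\zeta_i)=\frac1{2n}\sum_{j=1}^Jn_j(n+1)^j.$$

Let $T$ be the finite set of values of the last expression over all nonnegative integers $n_j$ with $\sum_jn_j\le n$. Each $\tau\in T$ determines the $n_j$, as digits in base $n+1$. It therefore determines the set $I(\tau)=\{j:n_j=0\}$, and $|I(\tau)|\ge J/2$.

Put

$$p_\tau=(\tau,\tau^2),\qquad C=\operatorname{conv}\{p_\tau:\tau\in T\},\qquad\lambda_\tau(x)=x_2-2\tau x_1+\tau^2.$$

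Since $\lambda_\tau(p_{\tau'})=(\tau-\tau')^2$, the affine function $\lambda_\tau$ is nonnegative on $C$ and vanishes there only at $p_\tau$. Define

$$L_0(\zeta,x)=u(\zeta)+\varepsilon\big[(x_1-\xi(\zeta))^2+x_2\big].$$

The Hessian of the bracket is a positive semidefinite matrix plus the term $-2(x_1-\xi)\nabla^2\xi$ in the $\zeta$-block. This term is bounded on $B_k\times C$, while $\nabla^2u$ is one quarter of the identity. We may thus fix $\varepsilon>0$ so small that, on $B_k\times C$, the function $L_0$ is convex, $\|\nabla_\zeta L_0\|\le\frac12$, and $u\le L_0\le u+\Delta$. Expanding the square gives, on $E$,

$$\mu_nL_0(\cdot,x)-\mu_nL_0(\cdot,p_{\hat\tau})=\varepsilon\big[(x_1-\hat\tau)^2+\lambda_{\hat\tau}(x)\big].\tag{2.3}$$

*Step 3: penalties that the sample does not see.* Fix a point $x^\circ\in C$ different from all $p_\tau$. Choose $M$ such that $M\lambda_\tau(x^\circ)\ge1$ and $M\lambda_\tau(p_{\tau'})\ge1$ for all distinct $\tau,\tau'\in T$. Put

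$$L(\zeta,x)=\max\Big\{L_0(\zeta,x),\ \max_{\tau\in T}\big[u_{I(\tau)}(\zeta)-M\lambda_\tau(x)\big]\Big\}.$$

Then $L(\cdot,x^\circ)=L_0(\cdot,x^\circ)\le u+\Delta$ and $L(\cdot,p_\tau)=\max\{L_0(\cdot,p_\tau),u_{I(\tau)}\}$.

On $E$ the functions $u_{I(\hat\tau)}$ and $u$ agree at all sample points. Hence $\mu_nL(\cdot,p_{\hat\tau})=\mu_nL_0(\cdot,p_{\hat\tau})$. Since $L\ge L_0$, (2.3) yields

$$\mu_nL(\cdot,x)-\mu_nL(\cdot,p_{\hat\tau})\ge\varepsilon\lambda_{\hat\tau}(x)\qquad(x\in C).\tag{2.4}$$

Apply Lemma 2.1 with $\eta$ so small that $2\eta+2M\eta/\varepsilon\le\Delta$, and take $g=0$. This gives (i).

On $E$, let $x\in\psi(Q_n)$. By (2.1) and (2.4) we have $\lambda_{\hat\tau}(x)\le2\eta/\varepsilon$. Consequently, by (2.2),

$$e(x)\ge\mu L(\cdot,x)-\mu L(\cdot,x^\circ)-2\eta\ge\Big(\mu u_{I(\hat\tau)}-\frac{2M\eta}\varepsilon\Big)-(\mu u+\Delta)-2\eta\ge\Delta.\qquad∎$$

For arbitrary distributions and small $s$, a familiar newsvendor example (cf. [4]) gives a larger lower bound.

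*Example* 2.3. Let $s\ge1$, $\tilde Q(t)=\max_i|t_i|$, $g=0$, $C=[-1,1]$, and $Ax=(x,0,\dots,0)$. Let $\mu$ give the masses $\frac12\pm\frac1{4\sqrt n}$ to $(\pm1,0,\dots,0)$. By the central limit theorem, the lighter point has a strict majority in the sample with probability bounded away from zero. In that case $\psi(Q_n)=\{-1\}$ and $e(-1)=n^{-1/2}$.

## 3. Translates of recourse functions.

This section is deterministic. Let $s\ge4$, let $D\subseteq2B$ be compact and convex with $0\in D$, and let $H$ be its support function. Then $H$ is nonnegative and 2-Lipschitz. Put

$$\ell_z(\omega)=H(z+\omega),\qquad\omega\in B.$$

Let $S$ be a nonempty compact convex subset of $\{H\le8\}$, so that $0\le\ell_z\le10$ for $z\in S$. The set $S$ may be arbitrarily large.

We use two classical facts (see [13]). The first is that the centroid $z^c$ of $S$, taken in its affine hull, satisfies

$$z^c-S\subseteq s\,(S-z^c).\tag{3.1}$$

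The second is John's theorem. A convex body in $\mathbb R^j$ contains an ellipsoid whose concentric dilate by $j$ contains the body. For a symmetric body, the ellipsoid can be centered at the origin and the factor $\sqrt j$ suffices.

Fix $\delta\in(0,\frac12]$ and write $z^\delta=(1-\delta)z+\delta z^c$. By convexity,

$$\ell_{z^\delta}\le\ell_z+10\delta\qquad(z\in S).\tag{3.2}$$

Call a set $P$ *tame* if $N(\{\ell_z:z\in P\},K\delta)\le\delta^{-K}$. As always, the constants depend only on $s$, and not on $D$, $S$, or $\delta$. A union of $\delta^{-K}$ tame sets with common constants is tame.

**LEMMA 3.1.** *The following sets are tame:*

(a) *the set of all $z$ with $H(z)\le8$ that lie within distance $K\delta^{-2}$ of a given line;*

(b) *the set $P_0=\{z^\delta:z\in S\}$.*

*Proof.* (a) Every point of the tube lies within $\delta$ of one of $\delta^{-K}$ parallel lines, and $z\mapsto\ell_z$ is 2-Lipschitz. It therefore suffices to treat the interval $I$ on which $H\le9$ along a single line.

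Take a $\delta$-net of $B$ with at most $(3/\delta)^s$ points. For each net point $\omega$, the function $z\mapsto\ell_z(\omega)$ is convex on $I$ with values in $[0,11]$. So $I$ splits into at most $K/\delta$ intervals on each of which this function varies by at most $\delta$. The common refinement of these partitions has at most $K\delta^{-s-1}$ intervals. On each of them, $\|\ell_z-\ell_{z'}\|_\infty\le5\delta$.

(b) Put $U=(S-S)/(s+1)$. By (3.1), $U\subseteq S-z^c$, so $w+\delta U\subseteq S$ for $w\in P_0$. Let $w,w'\in P_0$ with $w'-w\in\delta^2U$. Then $w'=(1-\delta)w+\delta w''$ for some $w''\in S$, and hence $\ell_{w'}\le\ell_w+10\delta$. By symmetry, $\|\ell_w-\ell_{w'}\|_\infty\le10\delta$. A volume comparison in the span of $U$ covers $P_0$ by at most $(K/\delta^2)^s$ sets $w+\delta^2U$ with $w\in P_0$. ∎

For $z\in S$ define

$$D_z=\{v\in D:\langle v,z\rangle\ge-12\},\qquad D_z^0=\{v\in D_z:\langle v,z^c\rangle\ge-10/\delta\}.$$

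Both sets contain $0$, and $-12\le\langle v,z\rangle\le8$ on $D_z$. We will see that $D_z$ contains the dual solutions needed for $\ell_z$, and $D_z^0$ those needed for $\ell_{z^\delta}$.

The affine function $\omega\mapsto\langle v,z+\omega\rangle$ has the coefficient vector

$$\Lambda_z v=(v,\langle v,z\rangle)\in\mathbb R^{s+1}.$$

The next two lemmas show that, for $z$ outside a tame set, these vectors lie close to subspaces of low dimension.

**LEMMA 3.2.** *There is a tame set $P_1\subseteq S$ such that, for $z\in S\setminus P_1$, the set $\Lambda_zD_z$ lies within distance $K\delta$ of an affine subspace of dimension $s-1$.*

*Proof.* The points of $S$ with $\max_i|z_i|\le1/\delta$ form a tame set by Lemma 3.1(a), and we put them in $P_1$. The remaining points fall into $2s$ classes according to the position and sign of a coordinate of largest modulus. The classes are treated alike, so assume $z_s=\max_i|z_i|>1/\delta$.

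Let $\operatorname{pr}$ delete the last coordinate. For $p\in\operatorname{pr}D$, let $v(p)$ be the point of $D$ over $p$ with the largest last coordinate. It does not depend on $z$. Since $z_s>0$, we have $v(p)\in D_z$ whenever $p\in\operatorname{pr}D_z$.

Suppose first that $\operatorname{pr}D_z$ contains a cube $p+[0,\delta]^{s-1}$ with $p\in\delta\mathbb Z^{s-1}$. Let $p^i$ be the vertex adjacent to $p$ in the $i$th direction, and let $b_i$ be the last coordinate of $v(p^i)-v(p)$. Then

$$|\delta z_i+b_iz_s|=|\langle v(p^i)-v(p),z\rangle|\le20\qquad(i<s).$$

Thus $z$ lies within $K/\delta$ of the line spanned by $(-b_1/\delta,\dots,-b_{s-1}/\delta,1)$. This line depends only on $p$, and there are at most $\delta^{-K}$ choices of $p$. By Lemma 3.1(a) all such $z$ form a tame set, which we add to $P_1$.

Otherwise $\operatorname{pr}D_z$ contains no ball of radius $\sqrt s\,\delta$. By John's theorem it lies within $K\delta$ of a hyperplane $Y$ of $\mathbb R^{s-1}$. (This is immediate if it has no interior.) The linear map

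$$\Phi(p)=\Big(p,\,-\sum_{i<s}p_iz_i/z_s\Big)$$

has norm at most $\sqrt s$. For $v\in D_z$ we have $\|v-\Phi(\operatorname{pr}v)\|=|\langle v,z\rangle|/z_s\le12\delta$. Hence $\Lambda_zD_z$ lies within $K\delta$ of $\Phi(Y)\times\mathbb R$, which has dimension $s-1$. ∎

**LEMMA 3.3.** *There is a tame set $P_2\subseteq S$ such that, for $z\in S\setminus P_2$, the set $\Lambda_zD_z^0$ lies within distance $K\delta$ of a linear subspace of dimension $s-2$.*

*Proof.* By (3.1), each $w\in S$ can be written as $(s+1)z^c-sw'$ with $w'\in S$. For $v\in D_z^0$ this gives

$$-10(s+1)/\delta-8s\le\langle v,w\rangle\le8.$$

Hence $|\langle v,\cdot\rangle|\le K/\delta$ on the symmetric body $\operatorname{conv}(S\cup-S\cup B)$. Choose orthonormal coordinates along the axes of its John ellipsoid, with semiaxes $\sigma_1\ge\dots\ge\sigma_s$. Then

$$|z_i|\le\sqrt s\,\sigma_i,\qquad|v_i|\le\frac K{\delta\sigma_i}\qquad(z\in S,\ v\in D_z^0).\tag{3.3}$$

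*Case 1: $\sigma_2\le\delta^{-2}$.* Then $S$ lies within $K\delta^{-2}$ of the first axis. By Lemma 3.1(a) we may take $P_2=S$.

*Case 2: $\sigma_3>\delta^{-2}$.* Then $|v_1|,|v_2|,|v_3|\le K\delta$ on $D_z^0$. Take $P_2=\emptyset$ and the subspace of $\mathbb R^{s+1}$ on which the first three coordinates vanish.

*Case 3: $\sigma_2>\delta^{-2}\ge\sigma_3$.* Let $P_2$ consist of the $z\in S$ with $|z_i|>\delta^2\sigma_i$ for some $i\in\{1,2\}$. For such $z$ and $i$, choose $\theta\in[1-\delta,1]$ with $\theta z_i\in\delta^3\sigma_i\mathbb Z$. Positive homogeneity gives $H(\theta z)\le8$ and

$$|\ell_{\theta z}(\omega)-\ell_z(\omega)|\le|H(\theta z+\omega)-H(\theta z+\theta\omega)|+(1-\theta)\ell_z(\omega)\le12\delta.$$

By (3.3), $\theta z_i$ takes at most $K\delta^{-3}$ values. Also, $\theta z$ lies within $K\delta^{-2}$ of the line

$$\{w:w_i=\theta z_i,\ w_3=\dots=w_s=0\}.$$

So $P_2$ is tame by Lemma 3.1(a).

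Now let $z\in S\setminus P_2$ and $v\in D_z^0$. By (3.3), $|v_i|\le K\delta$ and $|v_iz_i|\le K\delta$ for $i=1,2$. Therefore $\Lambda_zv$ lies within $K\delta$ of $\Lambda_z\{v':v_1'=v_2'=0\}$, which has dimension $s-2$. ∎

The dimensions in the two lemmas differ by one. This allows us to replace the larger set by logarithmically many slices of dimension $s-2$, at the cost of half the difference $\ell_z-\ell_{z^\delta}$.

To count the slices we use Bronshtein's theorem [2]. For $j\ge2$ and $0<\eta\le1$, the nonempty compact convex subsets of the unit ball of $\mathbb R^j$ have an $\eta$-net in the Hausdorff metric with at most $\exp(K_j\eta^{-(j-1)/2})$ elements.

**PROPOSITION 3.4.** *There are a tame set $P$ with $P_0\subseteq P\subseteq S$ and a family $\mathcal G$ of continuous functions on $B$, bounded by $K$, such that*

$$\log N(\mathcal G,\eta)\le K\log(1/\delta)\,\eta^{-(s-3)/2}\qquad(0<\eta\le1),\tag{3.4}$$

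*and such that for every $z\in S\setminus P$ some $f\in\mathcal G$ satisfies*

$$\tfrac12(\ell_z+\ell_{z^\delta})-K\delta\le f\le\ell_z+K\delta\quad\text{on }B.\tag{3.5}$$

*Proof.* Put $P=P_0\cup P_1\cup P_2$. Let $\mathcal G$ consist of the functions

$$\omega\mapsto\max_{a\in Z}\langle a,(\omega,1)\rangle,$$

where $Z$ is a nonempty union of at most $K\log(1/\delta)$ compact convex sets of dimension at most $s-2$ in the ball of radius $K$ of $\mathbb R^{s+1}$.

Each of these convex sets is the image of a convex subset of the ball of radius $K$ in $\mathbb R^{s-2}$ under an affine isometry with bounded coefficients. The isometries have an $\eta$-net of size $(K/\eta)^K$. Bronshtein's theorem with $j=s-2$ now gives (3.4).

Fix $z\in S\setminus P$. Let $E$ be the affine subspace from Lemma 3.2. Write $\hat v$ for the orthogonal projection of $\Lambda_zv$ onto $E$, and put $V=\{\hat v:v\in D_z\}$. This set is compact and convex, and $\|\hat v-\Lambda_zv\|\le K\delta$ on $D_z$.

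The projection onto $E$ of the subspace from Lemma 3.3 lies in a hyperplane $E'$ of $E$. Let $\chi$ be the signed distance from $E'$ in $E$. For a fixed constant $K_1\ge1$ depending only on $s$,

$$|\chi(\hat v)|\le K_1\delta\qquad(v\in D_z^0).$$

Since $0\in D_z^0$ and $V$ has diameter at most $K$, we also have $|\chi|\le K$ on $V$. Let $Z$ be the union of

- the projection onto $E'$ of $\{a\in V:|\chi(a)|\le2K_1\delta\}$, and
- the slices $\{a\in V:\chi(a)=t\}$ at the levels $t=\pm2K_1\delta(4/3)^j$, $j=0,1,\dots$.

At most $K\log(1/\delta)$ slices are nonempty, so $Z$ defines a function $f\in\mathcal G$. Every point of $Z$ lies within $K\delta$ of $\Lambda_zD_z$. This proves the upper inequality in (3.5).

For the lower inequality, fix $\omega\in B$. Choose $v,v'\in D$ with

$$\ell_z(\omega)=\langle v,z+\omega\rangle,\qquad\ell_{z^\delta}(\omega)=\langle v',z^\delta+\omega\rangle.$$

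Both values are nonnegative. Hence $\langle v,z\rangle\ge-2$, so that $v\in D_z$, and

$$(1-\delta)\langle v',z\rangle+\delta\langle v',z^c\rangle\ge-2.$$

Both inner products in the last display are at most $8$. It follows that $\langle v',z\rangle\ge-12$ and $\langle v',z^c\rangle\ge-10/\delta$, that is, $v'\in D_z^0$. Moreover, $\langle v',z^\delta-z\rangle\le20\delta$. We conclude that

$$\langle\hat v,(\omega,1)\rangle\ge\ell_z(\omega)-K\delta,\qquad\langle\hat v',(\omega,1)\rangle\ge\ell_{z^\delta}(\omega)-K\delta.$$

If $|\chi(\hat v)|\le2K_1\delta$, then $\hat v$ lies within $2K_1\delta$ of $Z$, and we put $\theta=1$. Otherwise $|\chi(\hat v')|\le\frac12|\chi(\hat v)|$. On the points $\theta\hat v+(1-\theta)\hat v'$ with $\frac12\le\theta\le1$, the function $\chi$ then takes every value between $\frac34\chi(\hat v)$ and $\chi(\hat v)$. So one of these points lies in a slice.

In both cases there is $\theta\in[\frac12,1]$ with

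$$f(\omega)\ge\theta\ell_z(\omega)+(1-\theta)\ell_{z^\delta}(\omega)-K\delta.$$

Together with (3.2), this proves (3.5). ∎

## 4. Uniform estimates for solution sets and optimal values.

We first bring an arbitrary program satisfying (A1)–(A3) into the setting of section 3. Put

$$G(x)=g(x)+\tilde Q(-Ax),\qquad X=\{x\in C:G(x)\le\min_CG+2\}.$$

For every probability measure $\nu$ on $B$, the objective $g+Q_\nu(A\,\cdot)$ differs from $G$ by at most $1$. By (A3) and convexity, all these functions have compact level sets in $C$. Hence $X$ is compact and convex, and

$$\emptyset\ne\psi(Q_\nu)\subseteq X,\qquad g+Q_\nu(A\,\cdot)\le\varphi(Q_\nu)+4\ \text{ on }X.\tag{4.1}$$

Let $S=-A(X)$, and choose $x^c\in X$ such that $-Ax^c$ is the centroid of $S$. The point $x^c$ depends only on the deterministic data.

As in [6, Proposition 2.1], let $\pi(y)=\inf\{g(x):x\in C,\ Ax=y\}$. This function is finite and convex on $A(C)$, and $g(x)=\pi(Ax)$ for $x\in\psi(Q_\nu)$. Fix $\bar x\in\psi(Q_\mu)$ and put $\bar z=-A\bar x$. By the subdifferential sum rule, the function $z\mapsto Q_\mu(-z)$ has a subgradient $v_0$ at $\bar z$ such that

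$$\Pi(z):=\pi(-z)-\pi(-\bar z)+\langle v_0,z-\bar z\rangle\ge0\qquad(z\in S).$$

Since $Q_\mu(-z)\le\tilde Q(z)+1$ for all $z$, we have $\langle v_0,\cdot\rangle\le\tilde Q$, that is, $v_0\in M_D$.

Take $D=M_D-v_0$, define $H$ and $\ell_z$ as in section 3, and put

$$F(z)=\Pi(z)+\mu(\ell_z-\ell_{\bar z}),\qquad F_n(z)=\Pi(z)+\mu_n(\ell_z-\ell_{\bar z}).$$

Then $F(z)=\pi(-z)+Q_\mu(-z)-\varphi(Q_\mu)$, which lies in $[0,4]$ on $S$. The point $\bar z$ minimizes $z\mapsto\mu\ell_z$ over $\mathbb R^s$, so $\mu\ell_{\bar z}\le\mu\ell_0\le2$. It follows that $0\le\Pi\le4$, $\mu\ell_z\le6$, and $H(z)\le8$ on $S$. Thus section 3 applies. If $s<4$, we apply it after embedding $\mathbb R^s$ in $\mathbb R^4$.

For $x\in\psi(Q_n)$, the point $z=-Ax$ minimizes $F_n$ over $S$, and

$$F(z)=e(x),\qquad F_n(z)=\varphi(Q_n)-g(\bar x)-Q_n(A\bar x)\le0.\tag{4.2}$$

Call $\mu$ *$\vartheta$-regular* if it is concentrated on a convex body $\Omega\subseteq B$ and has a density there whose supremum is at most $\vartheta$ times its infimum. For such measures we use a variance inequality of Delalande and Mérigot [5], in the form given in [10, Theorem 2.1].

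Let $f_0,f_1$ be continuous on a compact set $Y\subseteq RB$, and put $f_i^*(\omega)=\max_{v\in Y}\{\langle v,\omega\rangle-f_i(v)\}$. Then

$$\operatorname{Var}_\mu(f_1^*-f_0^*)\le3\vartheta R\operatorname{diam}\Omega\int\big[(f_1-f_0)(\nabla f_0^*)-(f_1-f_0)(\nabla f_1^*)\big]\,d\mu.\tag{4.3}$$

**LEMMA 4.1.** *If $\mu$ is $\vartheta$-regular, then $\operatorname{Var}_\mu(\ell_z-\ell_{\bar z})\le136\,\vartheta F(z)$ for all $z\in S$.*

*Proof.* The function $p(t)=\mu\ell_{\bar z+t(z-\bar z)}$ is convex and differentiable. It is minimal at $0$, and $p(1)-p(0)\le F(z)$. Hence $p'(0)=0$ and $p'(\frac12)\le2F(z)$.

Let $w=\frac12(z+\bar z)$. Apply (4.3) with $Y=D$, $f_0=-\langle\cdot,\bar z\rangle$, and $f_1=-\langle\cdot,w\rangle$. The integral equals $\frac12p'(\frac12)$, so

$$\operatorname{Var}_\mu(\ell_w-\ell_{\bar z})\le12\vartheta F(z).$$

The function $h=\ell_z-2\ell_w+\ell_{\bar z}$ takes values in $[0,20]$ and satisfies $\mu h\le F(z)$. Therefore $\operatorname{Var}_\mu h\le20F(z)$. The assertion follows from $\ell_z-\ell_{\bar z}=h+2(\ell_w-\ell_{\bar z})$. ∎

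For $n\ge2$ define

$$\rho_s(n)=\begin{cases}(\log n)/n,&s\le4,\\(\log n)^2/n,&s=5,\\((\log n)/n)^{2/(s-3)},&s\ge6.\end{cases}$$

**LEMMA 4.2.** *Let $s\ge4$ and $n\ge2$. Let $\mathcal H$ be a family of continuous functions $B\to[0,K]$ with $\log N(\mathcal H,\eta)\le K(\log n)\,\eta^{-(s-3)/2}$ for $0<\eta\le1$. Then, with probability at least $1-1/n$,*

$$\mu h\le8\mu_nh+K\rho_s(n)\qquad\text{for all }h\in\mathcal H.$$

*Proof.* After scaling, we may assume that the values lie in $[0,1]$. Let $\lambda$ run through the numbers $2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$. There are at most $n$ of them. For each $\lambda$, take a minimal $\lambda/4$-net $\mathcal N_\lambda$ of $\mathcal H$.

For a Borel set $U$, Chernoff's inequality (see [1]) gives $\mathbb P(\mu_n(U)<\mu(U)/2)\le\exp(-n\mu(U)/8)$. Consequently,

$$\mu(U)\le2\mu_n(U)+8t/n$$

with probability at least $1-\exp(-t)$. Use this for all sets $U=\{h'>3\lambda/4\}$ with $h'\in\mathcal N_\lambda$, taking $t=\log|\mathcal N_\lambda|+2\log n$. All the resulting inequalities hold together with probability at least $1-1/n$.

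If $\|h-h'\|_\infty\le\lambda/4$, then $\{h>\lambda\}\subseteq U\subseteq\{h>\lambda/2\}$. Therefore

$$\mu(h>\lambda)\le2\mu_n(h>\lambda/2)+\min\Big\{1,\ K\frac{\log n}n\lambda^{-(s-3)/2}\Big\}.$$

Pointwise we have $h\le1/n+\sum_\lambda\lambda\mathbf 1_{\{h>\lambda\}}$ and $\sum_\lambda\lambda\mathbf 1_{\{h>\lambda/2\}}\le4h$. Multiplying the last display by $\lambda$ and summing gives

$$\mu h\le8\mu_nh+\frac1n+K\sum_\lambda\min\Big\{\lambda,\ \frac{\log n}n\lambda^{(5-s)/2}\Big\}.$$

For $s=4$ the sum is bounded by a geometric series of size $K(\log n)/n$. For $s=5$ it has at most $K\log n$ terms, each at most $(\log n)/n$. For $s\ge6$ it splits at $\lambda=\rho_s(n)$ into two geometric series, each at most $K\rho_s(n)$. ∎

**THEOREM 4.3.** *Assume* (A1)–(A3), *and let $n\ge2$ and $\bar x\in\psi(Q_\mu)$. Put $r_n=\sqrt{(\log n)/n}$. If $\mu$ is $\vartheta$-regular, one may instead take $r_n=\vartheta(\log n)/n$. Then, with probability at least $1-2/n$, the following estimates hold for all $x\in\psi(Q_n)$:*

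$$e(x)\le K\big(r_n+\rho_s(n)\big),\tag{4.4}$$

$$e\big((1-\tfrac1n)x+\tfrac1nx^c\big)\le Kr_n,\tag{4.5}$$

$$-Kr_n\le\varphi(Q_n)-g(\bar x)-Q_n(A\bar x)\le0.\tag{4.6}$$

*Proof.* Apply Proposition 3.4 with $\delta=1/n$. The set $P$ is tame and $0\le\Pi\le4$. Hence there is a deterministic set $\mathcal N\subseteq P$ with at most $n^K$ elements such that each $z\in P$ has some $w\in\mathcal N$ with

$$\|\ell_z-\ell_w\|_\infty+|\Pi(z)-\Pi(w)|\le K\delta.$$

By Bernstein's inequality (see [1]) and a union bound, with probability at least $1-1/n$,

$$F(w)-F_n(w)\le K\sqrt{\operatorname{Var}_\mu(\ell_w-\ell_{\bar z})\frac{\log n}n}+K\frac{\log n}n\qquad(w\in\mathcal N).$$

The variance is at most $100$, and in the regular case Lemma 4.1 applies. For either choice of $r_n$, the right-hand side is therefore at most $\frac12F(w)+Kr_n$. This yields

$$F(z)\le2F_n(z)+Kr_n\qquad(z\in P).\tag{4.7}$$

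By (3.4), Lemma 4.2 applies to the family

$$\mathcal H=\big\{\max\{f-\ell_w,0\}:f\in\mathcal G,\ w\in\mathcal N\big\}.$$

We work on the event where both (4.7) and the conclusion of that lemma hold.

Let $x\in\psi(Q_n)$ and $z=-Ax$. Convexity gives $\Pi(z^\delta)\le\Pi(z)+4\delta$. With (3.2), it follows that $F_n(z^\delta)\le F_n(z)+14\delta$. Since $z^\delta\in P$ and $F_n(z)\le0$, (4.7) implies

$$0\le F(z^\delta)\le2F_n(z)+Kr_n\le Kr_n.\tag{4.8}$$

In view of (4.2), this proves (4.6).

By (4.1) and convexity, the point $x'=(1-\delta)x+\delta x^c$ is $4\delta$-optimal for the empirical program. Hence $g(x')\le\pi(Ax')+4\delta$, and so $e(x')\le F(z^\delta)+4\delta$. This proves (4.5).

If $z\in P$, then (4.4) follows from (4.2) and (4.7). Suppose that $z\notin P$, and put $b=\ell_z-\ell_{z^\delta}$. By (3.2), $b\ge-10\delta$. The inequality $F_n(z)\le F_n(z^\delta)$ therefore gives

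$$-10\delta\le\mu_nb\le\Pi(z^\delta)-\Pi(z)\le4\delta.\tag{4.9}$$

Choose $f$ as in (3.5), and choose $w\in\mathcal N$ with $\|\ell_w-\ell_{z^\delta}\|_\infty\le K\delta$. Then $h=\max\{f-\ell_w,0\}$ belongs to $\mathcal H$ and satisfies

$$\tfrac12b-K\delta\le h\le b+K\delta.$$

By (4.9), $\mu_nh\le K\delta$. Lemma 4.2 then gives $\mu b\le2\mu h+K\delta\le K\rho_s(n)$. Finally, by (4.8) and (4.9),

$$e(x)=F(z^\delta)+\Pi(z)-\Pi(z^\delta)+\mu b\le K\big(r_n+\rho_s(n)\big).\qquad∎$$

The middle expression in (4.6) is the second-order remainder of the optimal value considered in [6, Remark 4.11]. For regular measures it keeps the order $1/n$, up to a logarithm, in every dimension. For solution sets we have the following.

**COROLLARY 4.4.** *Let $n\ge2$.*

(a) *Let $\mu$ be uniform on $B$. If $s\le5$, then $\mathcal E_n(\mu)\le K(\log n)^2/n$. If $s\ge6$, then*

$$c\,n^{-2/(s-3)}\le\mathcal E_n(\mu)\le K\Big(\frac{\log n}n\Big)^{2/(s-3)}.$$

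(b) *Let $\gamma=\frac12$ for $s\le7$ and $\gamma=2/(s-3)$ for $s\ge7$. Then*

$$c\,n^{-\gamma}\le\sup_{\mu(B)=1}\mathcal E_n(\mu)\le K\Big(\frac{\log n}n\Big)^{\gamma}.$$

*Proof.* The lower bounds follow from Theorem 2.2 with $\alpha=\frac12$ and from Example 2.3. The upper bounds follow from (4.4), since the uniform distribution is 1-regular and, by (4.1), $e\le4$ on $\psi(Q_n)$ for every sample. ∎

*Remark* 4.5. The usual estimate $e(x)\le2\sup_{y\in\mathbb R^s}|Q_n(y)-Q_\mu(y)|$ cannot give the exponent $2/(s-3)$. To see this, let $s\ge4$ and let $\mu$ be uniform on $B$. Form the functions $u_I$ of Theorem 2.2 in $s-2$ variables instead of $s-3$. For every sample, the set $I$ of empty cells satisfies

$$(\mu-\mu_n)(u_I-u_\emptyset)\ge cn^{-2/(s-2)}.$$

Enumerate the index sets as $I_1,I_2,\dots$. Approximate each $u_{I_j}-2$ on the unit ball by finitely many tangent planes $\langle v,\zeta\rangle-b$. These satisfy $\|v\|\le\frac12$ and $2\le b\le3$. Let $M_D$ be the convex hull of all the corresponding points $(v,-\theta b8^j,-\theta b8^{-j})$, and put $z_j=(0,8^{-j},8^j)/(2\theta)$.

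For small $\theta>0$ we have $M_D\subseteq B$, and only the points with index $j$ can be maximizers at $z_j+\omega$, $\omega\in B$. Thus $\tilde Q(z_j+\omega)$ can be made arbitrarily close to $u_{I_j}(\zeta)-2$, uniformly in $j$ and $\omega$. For such a recourse function,

$$\sup_y|Q_n(y)-Q_\mu(y)|\ge cn^{-2/(s-2)}\quad\text{for every sample.}$$

*Remark* 4.6. The programs of Theorem 2.2 depend on $n$, and they are necessarily large. If $A(C)$ has diameter $\varrho$, the net in the proof of Theorem 4.3 can be chosen for all of $S$, with at most $(Kn(1+\varrho))^{s+1}$ elements. For uniform $\mu$, the argument leading to (4.7) then gives $e\le K\log(n(1+\varrho))/n$ on $\psi(Q_n)$ with probability at least $1-1/n$.

For $s\ge6$, $\alpha\le\frac12$, and large $n$, any program with property (ii) of Theorem 2.2 must therefore satisfy $\log\varrho\ge c\,n^{(s-5)/(s-3)}$. The lower bound concerns guarantees that are free of the size and conditioning of the model, and it does not predict slow convergence for models of moderate size. We have not determined whether the logarithmic factors in Corollary 4.4 are needed.
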